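# Online Multi-Stage Assignment: One Layer of Lookahead Keeps Envy Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-stage assignment problem, $n$ agents follow node-disjoint paths through $K$ stages of $n$ nodes each. Consecutive stages are joined by a complete bipartite *layer*, whose weights lie in $[0,M]$ and are common to all agents. Envy is the largest difference between two agents' costs. The known algorithms read the whole graph and bound envy only at the last stage. We ask how far ahead an algorithm must look in order to be fair.

A deterministic algorithm that sees only the layer being crossed can be forced to envy $(K-1)M$. We prove that seeing one more layer suffices: a deterministic polynomial-time algorithm keeps envy $O(M)$ at every stage. The constant is large, but it is independent of both $n$ and $K$. For two agents, the same lookahead gives final envy at most $2M$, which is optimal even offline. We also study the cost of fairness ($CoF$). With any fixed lookahead, a deterministic algorithm with bounded envy has worst-case $CoF$ at least $n$. For $n\ge3$, a variant of our algorithm has envy $O(M)$ and $CoF$ $O(n^3)$, independently of $K$.

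## 1 Introduction

Vibulan, Dhamal and Jain [1] introduced fair assignment on fully connected multi-stage (FCMS) graphs. Their motivating example is a manufacturer who routes the products of several clients through workstations, one per production stage, and wants the clients to incur similar costs. Their algorithms start from a minimum cost assignment and repeatedly exchange the tails of two paths. This brings envy down to $(2+\alpha)M$ for any $\alpha>0$.

Each exchange takes place where half of the *final* cost difference of the two paths has accumulated. It therefore depends on weights arbitrarily far in the future. A manufacturer may know transport costs only for the next few stages, and clients may compare their bills before production ends. This raises the question that we study: how much of the graph must be visible to keep envy bounded at all times?

The question is easy if the weight of an edge depends only on the node it enters. Sending the agents who have paid most to the cheapest nodes then keeps envy at most $M$. With general weights, an agent's options depend on where the previous decision left her. Moreover, moving her to a better node creates cost differences of its own, which may exceed any benefit that is visible at the time. We show that one layer of lookahead nevertheless suffices for any number of agents.

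### Our Contributions and Results

The results below concern graphs with $n$ nodes per stage and a known bound $M$ on the weights. Section 4.5 relaxes both assumptions for the main envy bound.

- We first consider deterministic algorithms without lookahead.
  - Envy can be forced to $(K-1)M$ [Observation 1].
  - For $n\ge4$, envy is unbounded even if all nodes have the same average outgoing weight [Theorem 1].
- For two agents and one layer of lookahead, *Sign-Balance* has envy at most $3M$ at every stage and at most $2M$ at the last stage [Theorem 2].
- Our main result concerns $n\ge3$ agents and one layer of lookahead. The *LA-Balance* algorithm has envy at most an absolute constant times $M$ at every stage [Theorem 3]. The lookahead is the least possible, and the envy is optimal up to the constant.
- We bound the cost of being fair online.
  - A deterministic algorithm with fixed lookahead and envy $o(K)M$ has worst-case $CoF$ at least $n-o(1)$ as $K\to\infty$. The instances used have offline $CoF$ tending to $1$ [Theorem 4].
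  - For $n\ge3$, *Lazy-Balance* uses one layer of lookahead, has envy $O(M)$ at every stage, and has $CoF$ $O(n^3)$ [Theorem 5].

## 2 Related Work

The closest work is [1], from which we take the model and the notions of envy and $CoF$. Its *C-Balance* algorithm achieves envy $2M$ for two agents, which is tight. Its *DC-Balance* algorithm achieves envy $(2+\alpha)M$ with $CoF$ $O(n\log(K/\alpha))$. Both are offline. We know of no earlier online guarantee for this model, nor of a bound on envy at intermediate stages.

For goods that arrive online and are valued differently by different agents, an adaptive adversary can force envy to grow polynomially with time [2]. Fairness at every prefix has been studied with reallocations or full knowledge of the future [3, 4, 5]. Amanatidis et al. [6] show that a preview of $n-1$ goods maintains envy-freeness up to two goods when each agent has only two possible values. Repeated matchings are treated in [7, 8]. In none of these models is a cost attached to the transition from one assigned item to the next.

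Several of our tools have known origins. The reciprocal barrier potential comes from Batson, Spielman and Srivastava [9], and related potentials are used in discrepancy minimization [10, 11]. Charging an agent in advance for her expected next move follows the bias functions of average-cost Markov decision processes [12]. Theorem 1 adapts the orthogonal-vector adversary from balancing games [13]. Our contributions are a rounding of the barrier step to a perfect matching, with loss independent of $n$, and the way lookahead pays for that loss.

## 3 Preliminaries

A balanced FCMS (BFCMS) graph has stages $V_1,\dots,V_K$, each with $n\ge2$ nodes. *Layer $t$* consists of all edges from $V_t$ to $V_{t+1}$. For $u\in V_t$, let $w_u\in[0,M]^{V_{t+1}}$ be the vector of weights leaving $u$, and let $h(u)$ be its average. The agents start at distinct nodes of $V_1$. A solution $S$ selects a perfect matching in each layer. We write $C_i^t$ for the cost that agent $i$ has paid on reaching stage $t$, and $C(S)=\sum_iC_i^K$.

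**Definition 1 (Lookahead).** An algorithm has lookahead $L$ if it irrevocably selects the matching of layer $t$ knowing only $M$ and layers $1,\dots,t+L$. Layers after layer $K-1$ are presented with all weights zero.

**Definition 2 (Envy at a Stage).** The envy at stage $t$ is $\mathcal E_t=\max_{i,j}(C_i^t-C_j^t)$. The envy of the solution is $\mathcal E(S)=\mathcal E_K$.

**Definition 3 (Cost of Fairness [1]).** The $CoF$ of an algorithm that returns $S$ is $C(S)/C(S^*)$, where $S^*$ is a minimum cost solution. We read $0/0$ as $1$.

A minimum cost solution takes a cheapest matching in each layer [1], so it needs no lookahead. Fairness does need lookahead. Without it, an adversary can give weight $M$ to all edges leaving the current node of agent 1, and weight $0$ to all others.

**Observation 1.** *Every deterministic algorithm with lookahead $0$ can be forced to envy $(K-1)M$.*

A single layer of this kind shows that envy $M$ is unavoidable with any lookahead.

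### Notation

For a vector $\xi$ indexed by a stage, let $\mathbb E\xi$ be its average, and put
$$\xi^\circ=\xi-\mathbb E\xi,\qquad \|\xi\|=\mathbb E|\xi^\circ|.$$
This seminorm vanishes on constant vectors and satisfies $\|\xi\|\le2\,\mathbb E|\xi|$. The positive and negative parts of $\xi^\circ$ each have average $\|\xi\|/2$, so
$$\min_v\xi(v)\le\mathbb E\xi-\tfrac12\|\xi\|.\tag{1}$$
We set $\operatorname{sgn}0=1$. For nodes $u,v$ of the same stage, define
$$\delta_u(v)=\|w_u-w_v\|,\qquad f_{uv}(\xi)=\mathbb E\big[\operatorname{sgn}\big((w_u-w_v)^\circ\big)\,\xi^\circ\big].$$
The functional $f_{uv}$ is linear, $|f_{uv}(\xi)|\le\|\xi\|$, and $f_{uv}(w_u-w_v)=\delta_u(v)$.

## 4 Fair Assignment with Lookahead

### 4.1 Average Weights Are Not Enough

Observation 1 suggests charging an agent $h(u)$ as soon as she enters $u$. If all these averages are equal, however, knowing them in advance gives no information, and envy can still grow.

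**Theorem 1.** *Let $n\ge4$. For every deterministic algorithm with lookahead $0$, there is an instance with $h(u)=M/2$ for all $u\notin V_K$ on which $\mathcal E(S)\ge M\sqrt{(K-1)/(8n^3)}$.*

The proof is in Appendix A.

### 4.2 Sign-Balance Algorithm for Two Agents

For two agents, the averages of the next layer do suffice. Label the nodes of each stage $\pm1$, and let $\sigma_t$ be the label of agent 1's node at stage $t$. The difference between the two agents' costs in layer $t$ changes sign when both $\sigma_t$ and $\sigma_{t+1}$ do. It therefore equals $\alpha_t\sigma_t+\beta_t\sigma_{t+1}$, where $|\alpha_t|+|\beta_t|\le M$. Here $\alpha_t$ is the difference of $h$ between the two nodes of $V_t$.

Put $y_t=C_1^t-C_2^t+\alpha_t\sigma_t$. Then
$$y_{t+1}=y_t+(\beta_t+\alpha_{t+1})\sigma_{t+1}.$$
*Sign-Balance* chooses $\sigma_{t+1}$ so that the two terms on the right have nonpositive product.

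**Theorem 2.** *For $n=2$, Sign-Balance has lookahead $1$ and guarantees $\mathcal E_t\le3M$ for all $t$, as well as $\mathcal E(S)\le2M$.*

*Proof.* We have $|y_1|\le M$ and $|y_{t+1}|\le\max\{|y_t|,2M\}$. Hence $\mathcal E_t\le2M+|\alpha_t|$. Finally, $\alpha_K=0$. ∎

By [1, Theorem 4], the bound $2M$ cannot be improved even offline.

### 4.3 Lookahead-Balance Algorithm for $n>2$

Rescale the weights so that $M=1/4$. We fix three absolute constants in the following order: a small rational $\epsilon>0$, a positive rational $\lambda\le1/100$ that is small in terms of $\epsilon$, and a perfect square $D$ that is large in terms of both. Put $\eta=D^{-1/2}$. In this subsection and its proofs, constants hidden by $O(\cdot)$ do not depend on $n,K,\epsilon,\lambda,D$ unless we say otherwise.

**States.** The algorithm keeps a *state* $y\in(-D^2,D^2)^n$, which records the agents' costs up to a common shift and small corrections. Define
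$$d_i=D^2-|y_i|,\qquad x_i=\frac D{d_i},\qquad g_i=\operatorname{sgn}(y_i)\,x_i^2,\qquad\Phi(y)=\frac1n\sum_ix_i.$$
Thus $d_i$ is the distance to the boundary, and $g_i$ is the slope of $Dx_i$ as a function of $y_i$. We shall maintain $\Phi\le2$. Agent $i$ is *regular* if $d_i\ge\sqrt D$, and $R$ denotes the set of regular agents.

Let $X=(X_1,\dots,X_n)$ be a family of vectors indexed by the next stage. We think of $X_i(v)$ as the change in $y_i$ if agent $i$ moves to $v$. The *gain* of $X$ at the state $y$ is
$$G(X)=\min_p\frac1n\sum_{i\in R}\|g_iX_i-p\|+\frac1n\sum_{i\notin R}\gamma_i(\|X_i\|),\qquad\gamma_i(r)=\frac{x_i^2\,r}{1+x_ir/D},$$
where $p$ ranges over vectors indexed by the next stage. Each $\gamma_i$ is increasing and concave, and $\gamma_i(0)=0$. Hence $G(X-X')\le G(X)+G(X')$. Adding a constant to any $X_i$ does not change $G$.

The first lemma shows that some matching realizes a fixed fraction of the gain. It is proved in Appendix B.

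**Lemma 1.** *Let $\Phi(y)\le2$. Suppose that each $X_i$ has entries in $[-1,1]$ and average $\mu_i$, and that $|\mu_i|\le\|X_i\|/10$ whenever $x_i>48$. Then there is a bijection $\pi$ from the agents to the next stage such that $y_i'=y_i+X_i(\pi(i))$ satisfies $d_i'\ge d_i/2$ for all $i$, and*
$$D\big(\Phi(y')-\Phi(y)\big)\le\frac1n\sum_{i\in R}g_i\mu_i-\frac{G(X)}{10}+O(\eta)\cdot\frac1n\sum_i\mathbb E|X_i|.$$

The gain can be too small to pay for the last term. This happens if the vectors $g_iX_i$ all coincide, or if the agents near the boundary have constant $X_i$. We use lookahead to give the algorithm several families $X$ to choose from. They are designed so that a layer with too little gain produces a large gain one step earlier.

**Plans.** A *plan* for stage $t$ is a tuple $(\ell,\rho,s,z)$, where $\ell\in\{0,\pm\lambda\}$, $\rho\in V_t$, $s\in[-1,1]^n$, and $z\in\mathbb R^{V_t}$ has average zero. It charges agent $i$ at node $u\in V_t$ the advance
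$$b_i(u)=h(u)+\ell\,\delta_\rho(u)+s_iz(u).$$
The *candidate* plans for stage $t+1$ depend on the state at stage $t$, which we assume to satisfy $\Phi\le2$.

- The state is *relaxed* if at least $n/8$ agents have $x_i\le\epsilon$. The candidates are then $(\ell,\rho,0,0)$ for all $\ell\in\{0,\lambda\}$ and $\rho\in V_{t+1}$.

- Otherwise the state is *crowded*. Its *core* is $I=\{i:\epsilon<x_i\le16\}$. Fewer than $n/8$ agents have $x_i>16$, so $|I|>3n/4$, and in particular $|I|\ge3$. For $i\in I$, let $\hat g_i$ be $g_i$ rounded away from zero to a multiple of $1/D$. Thus $\epsilon^2\le|\hat g_i|\le256$. All candidates share the following $\ell$, $\rho$ and $s$:
  - $\ell=-\lambda\operatorname{sgn}\sum_{i\in I}\hat g_i$.
  - $\rho\in V_{t+1}$ minimizes $\mathbb E\delta_\rho$.
  - $s$ vanishes outside $I$, and on $I$ it is a vertex of the polytope $\{s\in[-1,1]^I:\sum s_i=\sum\hat g_is_i=0\}$. At least $|I|-2\ge n/4$ of its entries are therefore $\pm1$.

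  The candidates differ in $z$. It is either $0$, or $\frac\lambda4\delta_\rho^\circ$, or $\frac1{100}\zeta^\circ$ with $\zeta(v)=f_{uu'}(w_v)$ for some $u,u'\in V_{t+1}$.

**Moves.** Suppose that agent $i$ is at $u_i\in V_t$ and the current plan is $(\ell,\rho,s,z)$. For a candidate $(\ell',\rho',s',z')$, define
$$
\begin{aligned}
Y_u&=(w_u+h+\ell'\delta_{\rho'})^\circ\quad(u\in V_t),\qquad Y_i=Y_{u_i},\\
\mu_i&=\ell\big(\|Y_\rho\|-\|Y_i-Y_\rho\|\big)-s_iz(u_i),\\
X_i&=Y_i+s_i'z'+\mu_i .
\end{aligned}\tag{2}
$$
The vectors $Y_u$ and $X_i$ are indexed by $V_{t+1}$, and $\mathbb EX_i=\mu_i$. Since $\|Y_i-Y_\rho\|=\delta_\rho(u_i)$, we have
$$X_i(v)=w_{u_i}(v)+b_i'(v)-b_i(u_i)+m,\tag{3}$$
where $b_i'$ is the candidate's advance and $m$ depends on neither $i$ nor $v$.

> **Algorithm 1: LA-Balance**
>
> Start with a plan having $\ell=0$, $s=0$ and $z=0$, and with $y_i=h(u_i)$. For $t=1,\dots,K-1$:
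>
> 1. Among the candidates for stage $t+1$, choose one that maximizes $G(X)$.
> 2. Put $y_i'=y_i+X_i(\pi(i))$, where the bijection $\pi$ minimizes $\Phi(y')$ subject to $d_i'\ge d_i/2$ for all $i$.
> 3. Move each agent $i$ to $\pi(i)$. Adopt the state $y'$ and the chosen plan.

Step $t$ uses only layers $t$ and $t+1$. Let $\Phi_t$ be the potential at stage $t$, and let $z_t$ be the last component of the plan for stage $t$. For the candidate chosen in step $t$, put
$$G_t=G(X),\qquad N_t=\frac1n\sum_i\|Y_i\|,\qquad J_t=\frac1n\sum_{i\in R}g_i\mu_i.$$

For use in Section 4.4, the analysis allows an *adjustment* at the end of step $t$: each $y_i$ may be changed by an arbitrary amount of absolute value at most $\eta N_t/n$. LA-Balance itself makes no adjustments.

**Lemma 2.** *Suppose that $\Phi_1,\dots,\Phi_t\le2$. Then step $t$ is feasible, and it multiplies no $x_i$ by more than $3$. Moreover, $G(Y)\le G_t$, $\|z_t\|\le N_t\le1$, $J_t\le G_t/20+O(1)$, and*
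$$D(\Phi_{t+1}-\Phi_t)\le J_t-\frac{G_t}{10}+O(\eta)\big(N_t+\|z_{t+1}\|\big).\tag{4}$$

**Lemma 3.** *There is a constant $c>0$, depending only on $\epsilon$ and $\lambda$, with the following property. If $t\ge2$, $\Phi_1,\dots,\Phi_t\le2$ and $\Phi_t\ge1$, then*
$$J_t\le\frac{G_{t-1}+G_t}{20}-cN_t.$$

These lemmas are proved in Appendices C and D.

**Theorem 3.** *For all $n\ge3$ and all $K$, LA-Balance is a deterministic polynomial-time algorithm with lookahead $1$ on BFCMS graphs. It guarantees $\mathcal E_t\le(8D^2+4)M$ at every stage, where $D$ is an absolute constant.*

*Proof.* We show by induction that $\Phi_t\le2$ for all $t$, even if adjustments are made. Initially $\Phi_1<1$. Suppose that $\Phi_1,\dots,\Phi_t\le2$, and let $t_0\le t$ be the last index with $\Phi_{t_0}<1$.

Sum (4) over the steps $\tau=t_0,\dots,t$. Bound $J_{t_0}$ by Lemma 2, and each later $J_\tau$ by Lemma 3. Every $G_\tau$ occurs at most twice with coefficient $1/20$, and once with coefficient $-1/10$. Also, $\|z_{\tau+1}\|\le N_{\tau+1}$ for $\tau<t$, while $N_{t_0}$ and $\|z_{t+1}\|$ are at most $1$. Therefore
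$$D(\Phi_{t+1}-\Phi_{t_0})\le O(1)+\big(O(\eta)-c\big)\sum_{\tau=t_0+1}^tN_\tau\le O(1)$$
for large $D$. Hence $\Phi_{t+1}\le1+O(1/D)\le2$.

Without adjustments, (3) shows that $y_i-C_i^t-b_i(u_i)$ is the same for all agents. We have $|y_i|<D^2$ and $|b_i|\le1/2$. Thus $\mathcal E_t\le2D^2+1=(8D^2+4)M$.

Each step solves $O(n^2)$ linear programs and one minimum cost perfect matching problem. The numbers have polynomial length. Indeed, $s$ is computed from rounded slopes, and the shifts $m$ in (3) depend only on the weights and on $\ell,\rho,\ell',\rho'$. ∎

### 4.4 The Cost of Fairness with Bounded Lookahead

Offline, DC-Balance adds only $O(Mn\log(K/\alpha))$ to the minimum cost [1, Theorem 7]. Its $CoF$ therefore tends to $1$ when $n$ and $\alpha$ are fixed and $C(S^*)$ grows linearly in $K$. No fixed lookahead achieves this.

**Theorem 4.** *For every deterministic algorithm with lookahead $L$ and every $K\ge2$, there is a BFCMS instance with $C(S^*)=(K-1)M/(L+1)$ on which*
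$$CoF\ge n-\frac{(n-1)(L+1)\,\mathcal E(S)}{(K-1)M}.$$

*Proof.* Number the nodes of each stage $1,\dots,n$, and call the nodes numbered $j$ *track $j$*. Edges between different tracks have weight $M$. Edges within a track have weight $0$, with one exception per layer. In layer $t$, the edge of the track that agent 1 occupied at stage $\max\{1,t-L\}$ has weight $M/(L+1)$. That position is decided before layer $t$ is revealed, so the instance is well defined. Keeping all agents on their tracks is optimal, which gives the stated value of $C(S^*)$.

Agent 1 pays $M/(L+1)$ in layer $t$ unless she changes track in one of the layers $t-L,\dots,t$. A change costs her $M$ and accounts for at most $L+1$ layers. Hence $C_1^K\ge C(S^*)$. Every other agent then pays at least $C(S^*)-\mathcal E(S)$. ∎

LA-Balance makes no attempt to keep the total cost low. To bound $CoF$, we run it only after the optimum has itself paid something. Continue with $M=1/4$, and define the *spread* of layer $t$ as
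$$\nu_t=\frac1{n^2}\sum_{u,v\in V_t}\delta_u(v).$$
*Lazy-Balance* alternates between two kinds of phases, starting with the first.

- A *cheap phase* ends with the first layer at which the minimum matching costs of its layers sum to at least $M$.
- A *balancing phase* ends with the first layer at which the spreads of its layers sum to at least $n/\eta$.

The algorithm simulates LA-Balance on the graph obtained by replacing each cheap phase with one all-zero layer. In a balancing phase, it copies the simulation. In a cheap phase, it uses minimum cost matchings in all layers but the last. In the last layer, it sends each agent to the node that the simulation chooses across the zero layer.

An agent's cost in a cheap phase is her *debt*. During the next balancing phase, this debt is added to $y_i$ through adjustments, as fast as they allow.

**Theorem 5.** *For $n\ge3$, Lazy-Balance is a deterministic polynomial-time algorithm with lookahead $1$ on BFCMS graphs. It has envy $O(M)$ at every stage and $CoF=O(n^3)$.*

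*Proof.* Whether a layer ends its phase is known when that layer is crossed. The next simulated layer is then known as well, since it is either the next real layer or a zero layer. So lookahead $1$ suffices.

A cheap phase gives each agent a debt of at most $2M=1/2$. Since $\delta_u(v)=\|Y_u-Y_v\|$, we have $N_t\ge\nu_t/2$ in a balancing phase. A complete balancing phase thus allows adjustments totalling at least $1/2$, which clears every debt. The proof of Theorem 3 keeps the state in $(-D^2,D^2)^n$ under these adjustments. By (3), $y_i$ equals agent $i$'s real cost, minus her outstanding debt, plus her advance and a common shift. Hence envy is at most $2D^2+2$.

For the cost, let $\bar w$ be the average of the vectors $w_u$ over $u\in V_t$, and put $r_u=(w_u-\bar w)^\circ$. A matching $\pi$ of layer $t$ costs $\sum_ur_u(\pi(u))$ plus a number independent of $\pi$. Also,
$$\sum_{u,v}|r_u(v)|=n\sum_u\|r_u\|\le n^2\nu_t.$$
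So every matching is within $2n^2\nu_t$ of the cheapest one. A cheap phase and the following balancing phase together exceed the optimum by at most $nM+2n^2(n/\eta+1)=O(n^3)M$. Any excess arises only once the cheap phase is complete, and the optimum pays at least $M$ in that phase. ∎

### 4.5 Extension to General FCMS Graphs and Unknown $M$

If some stages have more than $n$ nodes, keep any $n$ nodes of each stage, including the agents' starting nodes. The envy bounds of Theorems 2 and 3 apply to the resulting graph. We make no claim about $CoF$ in this case.

If $M$ is unknown, use the least power of two that bounds all weights seen so far, and restart LA-Balance from the current nodes whenever this value changes. Any matching may be used until a positive weight is seen. The envy bounds of the successive runs form a geometric series, so envy remains $O(M)$.

## 5 Conclusion

On fully connected multi-stage graphs, one layer of lookahead reduces the worst-case envy of deterministic algorithms from $(K-1)M$ to $O(M)$, at all stages and for any number of agents. Limited information still affects the total cost: with any fixed lookahead, bounded envy forces a factor of $n$.

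Two gaps remain. The constant in Theorem 3 is very large, and we have neither optimized it nor evaluated the algorithm experimentally. In particular, we do not know whether final envy $2M$ is achievable online for $n\ge3$. We also do not know where between $n$ and $O(n^3)$ the best online $CoF$ lies.

## APPENDICES

## A Proof of Theorem 1

At the current stage, let $q_i$ be agent $i$'s cost minus the average cost, and let $j$ minimize $|q_j|$. Set $\theta_j=1$. For $i\ne j$, set $\theta_i=q_j/q_i$ if $q_j\ne0$, and $\theta_i=0$ otherwise. Then $|\theta_i|\le1$ and $q_i\theta_i=q_j$ for all $i$.

Let $k$ be the number of positive $\theta_i$. Since $n\ge4$, we can choose $a\in\{1,2\}\setminus\{k,n-k\}$. Fix a set $A$ of $a$ nodes in the next stage, and put $p=\frac M2(\mathbf 1_A-a/n)$. Give the edge from agent $i$'s node to $v$ the weight $M/2+\theta_ip(v)$. These weights lie in $[0,M]$, and their average over $v$ is $M/2$.

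For any matching $\pi$, put $\xi_i=\theta_ip(\pi(i))$. Then $\sum_iq_i\xi_i=q_j\sum_vp(v)=0$ and $|\xi_j|\ge M/(2n)$. By the choice of $a$, the $\xi_i$ are neither all positive nor all negative. Their range is thus at least $M/(2n)$. Writing $\bar\xi$ for their average, we see that $\sum_iq_i^2$ increases by
$$\sum_i(\xi_i-\bar\xi)^2\ge\frac{M^2}{8n^2}$$
in every layer. At the last stage, $\mathcal E(S)^2\ge\frac1n\sum_iq_i^2$, which gives the bound. ∎

## B Proof of Lemma 1

Since $\Phi\le2$, at least half of the agents have $x_i\le4$, and these agents are regular. Averaging the triangle inequality over them gives, for every family $A$ and every vector $p$,
$$\|p\|\le\frac2n\sum_{i\in R}\|g_iA_i-p\|+\frac{32}n\sum_i\|A_i\|.\tag{5}$$

Call $v$ *allowed* for agent $i$ if moving there gives $d_i'\ge d_i/2$. For allowed $v$, let $F_i(v)$ be the resulting change in $Dx_i$. For a vector $p$ with $\mathbb Ep=0$, put
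$$a_i=\min_{v\text{ allowed}}\big(F_i(v)-p(v)\big).$$
We use linear programming duality for the assignment problem. If $\sum_ia_i\le U$ for every such $p$, then some perfect matching of allowed pairs has $\sum_iF_i(\pi(i))\le U$. It therefore suffices to fix $p$ and bound $\frac1n\sum_ia_i$.

**Regular agents.** Every node is allowed. Write $F_i=g_iX_i+e_i$. If the move does not change the sign of $y_i$, then
$$|e_i|\le\frac{|g_i|X_i^2}{d_i-1}\le2\eta|g_i||X_i|.$$
If it does, the move stays within $[-1,1]$. There the slope of $Dx_i$ is at most $\eta$ in absolute value, so $|e_i|\le2\eta|X_i|$. By (1),
$$a_i\le g_i\mu_i-\tfrac12\|g_iX_i-p\|+4\eta(|g_i|+1)\,\mathbb E|X_i|.$$
If $x_i\le48$, the last term is $O(\eta)\,\mathbb E|X_i|$. Otherwise $\mathbb E|X_i|\le1.1\|X_i\|$, and the last term is $O(\eta)\|g_iX_i\|$. In both cases,
$$a_i\le g_i\mu_i-\big(\tfrac12-O(\eta)\big)\|g_iX_i-p\|+O(\eta)\big(\|p\|+\mathbb E|X_i|\big).\tag{6}$$

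**Other agents.** By symmetry assume $y_i>0$, and drop the index $i$. Node $v$ is allowed exactly when $X(v)\le d/2$, and on allowed nodes $(1-X/d)F=x^2X$. Let $X_+$ and $X_-$ be the positive and negative parts of $X$, and put $\beta=\mathbb EX_-$. Since $|\beta-\|X\|/2|\le|\mu|$, we have $0.4\|X\|\le\beta\le0.6\|X\|$.

We average over the allowed nodes with the weights
$$\omega=\begin{cases}2(1-X/d)&\text{if }X<0,\\ 1-X/d&\text{if }0\le X\le d/2,\\ 0&\text{otherwise.}\end{cases}$$
Pointwise,
$$\tfrac12+\frac{2X_--X_+}d\le\omega\le2+\frac{2X_-}d.$$
Also $\mathbb E(2X_--X_+)=\beta-\mu\ge0$. Hence $\frac12\le\mathbb E\omega\le2(1+\|X\|/d)$. Furthermore,
$$\mathbb E[\omega F]\le x^2(\mu-\beta)\le-0.3\,x^2\|X\|,\qquad\mathbb E[-\omega p]\le(1+1/d)\|p\|.$$
Since $d<\sqrt D$, we have $1+1/d\le2\eta x$. Therefore
$$a_i\le\frac{\mathbb E[\omega(F-p)]}{\mathbb E\omega}\le-0.15\,\gamma_i(\|X_i\|)+4\eta x_i\|p\|.\tag{7}$$

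Average (6) and (7) over the agents. Since $\Phi\le2$, the total coefficient of $\|p\|$ is $O(\eta)$. Substituting (5) with $A=X$ and taking $D$ large proves the lemma. ∎

## C Proof of Lemma 2

We use induction on $t$. Every $\delta_u(v)$ lies in $[0,1/2]$. So the entries of $Y_u$ are at most $0.51$ in absolute value, and those of $z$ and $z'$ are at most $0.01$. By the triangle inequality,
$$|\mu_i|\le\lambda\|Y_i\|+|s_iz(u_i)|.\tag{8}$$
It follows that $|X_i|\le1$ and $N_t\le1$.

For $u\in V_t$, we have $\big|\delta_u(u_i)-\|Y_u\|\big|\le\|Y_i\|$. Hence
$$\|\delta_u\|\le2N_t.\tag{9}$$
Similarly, for $f=f_{uu'}$, the difference $f(w_{u_i})-f(Y_i)$ does not depend on $i$, so the corresponding vector $\zeta$ has $\|\zeta\|\le2N_t$. Thus $\|z_t\|\le N_t$, and
$$\frac1n\sum_i|\mu_i|\le2N_t,\qquad\frac1n\sum_i\mathbb E|X_i|\le3N_t+\|z_{t+1}\|.\tag{10}$$

An agent with $x_i>48$ had $x_i>16$ at the previous stage, by induction. So $s_i=s_i'=0$, and (8) gives $|\mu_i|\le\lambda\|X_i\|$. Lemma 1 therefore applies, and the step is feasible.

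The matching at most doubles each $x_i$. Afterwards $\Phi\le4$, so $d_i\ge D/(4n)$ for all $i$. An adjustment then changes each $d_i$ by a fraction of at most $4\eta N_t/D$. It thus changes $D\Phi$ by $O(\eta N_t)$, and over the whole step no $x_i$ more than triples. Together with Lemma 1 and (10), this proves (4).

Replacing $z'$ by $0$ in the chosen candidate gives a candidate whose gain is $G(Y)$. Hence $G(Y)\le G_t$. Finally, let $p$ attain the minimum in $G(Y)$. Agents with $s_i\ne0$ have $|g_i|\le48^2$, so (8) and (5) give
$$J_t\le\lambda(G_t+\|p\|)+O(1)\le3\lambda G_t+O(1)\le G_t/20+O(1).\qquad∎$$

## D Proof of Lemma 3

Write $N=N_t$ and $\Gamma=G_{t-1}+G_t$. Let $(\ell,\rho,s,z)$ be the plan for stage $t$, which was chosen in step $t-1$. The vectors $Y_i$ and the numbers $\mu_i$ are those of step $t$.

### Case 1: The state at stage $t-1$ is relaxed

At each of the stages $t-1$ and $t$, at least $n/8$ agents have $x_i\le3\epsilon$. We first prove two estimates that hold at either state. For a family $A$, define
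$$H(A)=\frac1n\sum_{i\in R}\|g_iA_i\|+\frac1n\sum_{i\notin R}\gamma_i(\|A_i\|).$$
Let $p$ attain the minimum in $G(A)$. Then $H(A)\le G(A)+\|p\|$. The agents with $x_i\le3\epsilon$ are regular and satisfy $\|p\|\le\|g_iA_i-p\|+9\epsilon^2\|A_i\|$. Averaging over them yields
$$H(A)\le9G(A)+\frac{72\epsilon^2}n\sum_i\|A_i\|.\tag{11}$$

Next, let $Q$ be a set of agents with $\sum_{i\in Q}x_i\ge n/6$. Suppose that $\|A_i\|\ge\theta|Q|/n$ for all $i\in Q$, where $0\le\theta\le1$. We have $\gamma_i(r)\le|g_i|r$, and $\gamma_i(r)$ is increasing and convex as a function of $x_i$. Jensen's inequality gives
$$H(A)\ge\frac{|Q|}n\cdot\frac{\big(n/(6|Q|)\big)^2\,\theta|Q|/n}{1+\theta/(6D)}\ge\frac\theta{72}.\tag{12}$$

Now take $Q=\{i:\|Y_i\|\le N/4\}$. Since $\Phi_t\ge1$, the values $x_i$ at stage $t$ sum to at least $n/2$ either on $Q$ or on its complement.

**Case 1(a): they do so on the complement.** Apply (11) and (12) at stage $t$ to the complement of $Q$, with $A=Y$ and $\theta=N/4$. This gives
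$$N/288\le9G_t+72\epsilon^2N.$$

**Case 1(b): they do so on $Q$.** By Lemma 2, the values $x_i$ at stage $t-1$ sum to at least $n/6$ on $Q$. Choose $j\in Q$ and put $\delta=\delta_{u_j}$, so that $\delta(u_i)=\|Y_i-Y_j\|$. Then $\mathbb E\delta\ge3N/4$, whereas $\delta(u_i)\le N/2$ for $i\in Q$. With (9), we obtain
$$\frac N4\cdot\frac{|Q|}n\le\|\delta\|\le2N.$$
Both $(\lambda,u_j,0,0)$ and $(0,u_j,0,0)$ were candidates in step $t-1$. Up to constants, their families differ by $A=(\lambda\delta,\dots,\lambda\delta)$. Hence $G(A)\le2G_{t-1}$ at stage $t-1$. Applying (11) and (12) there, with $\theta=\lambda N/4$, gives
$$\lambda N/288\le18G_{t-1}+144\epsilon^2\lambda N.$$

For small $\epsilon$, both subcases give $\lambda N=O(\Gamma)$, with a constant independent of $\epsilon$ and $\lambda$. Since $s=0$, (8) and (11) imply
$$J_t\le\lambda H(Y)\le9\lambda G_t+72\epsilon^2\lambda N.$$
Therefore
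$$J_t+\epsilon^2\lambda N\le\big(9\lambda+O(\epsilon^2)\big)\Gamma\le\Gamma/20$$
when $\epsilon$ and $\lambda$ are small. This settles Case 1 and fixes $\epsilon$.

### Case 2: The state at stage $t-1$ is crowded

In this case, hidden constants may depend on $\epsilon$, but not on $\lambda$ or $D$. The core $I$ and the numbers $\hat g_i$ refer to stage $t-1$, while $g_i$ and $R$ refer to stage $t$.

A core agent had $D/16\le d_i<D/\epsilon$, and her $y_i$ has since moved by at most $2$. She is thus regular at both stages, her $y_i$ has kept its sign, and $|g_i-\hat g_i|=O(1/D)$. Let $p$ attain the minimum in $G(Y)$ at stage $t$, and put
$$P=\|p\|,\qquad e_i=\hat g_iY_i-p,\qquad B=\frac1n\sum_{i\in I}\|e_i\|,\qquad T=\frac1n\sum_{i\in I}\|Y_i-Y_\rho\|.$$
Then
$$B\le G_t+O(N/D).\tag{13}$$

**(a) Every candidate $\tilde z$ of step $t-1$ satisfies $\|\tilde z\|=O(G_{t-1})$.**

The families of the candidates $\tilde z$ and $0$ differ by $(s_i\tilde z)_i$. This family therefore has gain at most $2G_{t-1}$ at stage $t-1$. So there is a vector $q$ with
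$$\frac1n\sum_{i\in I}\|\hat g_is_i\tilde z-q\|\le2G_{t-1}+\frac{\|\tilde z\|}D.$$
Since $\sum_{i\in I}\hat g_is_i=0$, the left side is at least $|I|\,\|q\|/n$. By the triangle inequality,
$$\frac{\epsilon^2}4\|\tilde z\|\le\frac1n\sum_{i\in I}\|\hat g_is_i\tilde z\|\le4G_{t-1}+\frac{2\|\tilde z\|}D.$$
This proves (a) for large $D$.

**(b) $T=O(G_{t-1}+B)$.**

Among the functionals $f_{uv}$ with $u,v\in V_t$, let $f^*$ maximize $|f(p)|$. For $j,k\in I$, put $\Delta=|1/\hat g_j-1/\hat g_k|$ and $r=\epsilon^{-2}(\|e_j\|+\|e_k\|)$. Using $Y_i=(p+e_i)/\hat g_i$, we get
$$\|Y_j-Y_k\|=f_{u_ju_k}(Y_j-Y_k)\le\Delta|f^*(p)|+r\le|f^*(Y_j-Y_k)|+2r.$$
Let $\zeta(v)=f^*(w_v)$. Then $f^*(Y_j-Y_k)=\zeta(u_j)-\zeta(u_k)$, and $\|\zeta\|=O(G_{t-1})$ by (a). Hence
$$\frac1{n^2}\sum_{j,k\in I}\|Y_j-Y_k\|\le2\|\zeta\|+4\epsilon^{-2}B=O(G_{t-1}+B).$$
For $j\in I$, the choice of $\rho$ and the triangle inequality give
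$$0\le\sum_{k=1}^n\big(\|Y_k-Y_j\|-\|Y_k-Y_\rho\|\big)\le2\sum_{k\in I}\|Y_k-Y_j\|-(2|I|-n)\|Y_j-Y_\rho\|.$$
Since $2|I|-n\ge n/2$, summing over $j\in I$ proves (b).

**(c) $\lambda N=O(\lambda P+\Gamma)$.**

We have $N\le\|Y_\rho\|+\mathbb E\delta_\rho$. For every $j\in I$,
$$\|Y_\rho\|\le\epsilon^{-2}(P+\|e_j\|)+\|Y_j-Y_\rho\|,\qquad\mathbb E\delta_\rho\le\|Y_j-Y_\rho\|+|\delta_\rho^\circ(u_j)|.$$
Averaging over $I$ gives $N=O(P+B+T+\|\delta_\rho\|)$. By (a), $\lambda\|\delta_\rho\|=O(G_{t-1})$. Now (c) follows from (b) and (13) for large $D$.

**(d) The bound on $J_t$.**

By (10), replacing $g_i$ with $\hat g_i$ on the core changes $J_t$ by $O(N/D)$. We split the resulting sum into three parts.

The first part comes from the regular agents outside the core. There are fewer than $n/4$ of them, and they have $s_i=0$. By (8), they contribute at most
$$\frac\lambda n\sum_{i\in R\setminus I}\|g_iY_i\|\le\frac{\lambda P}4+\lambda G_t.$$

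The second part is $\frac\ell n\sum_{i\in I}\hat g_i\big(\|Y_\rho\|-\|Y_i-Y_\rho\|\big)$. By the choice of $\ell$, it is at most
$$-\lambda\Big\|\frac1n\sum_{i\in I}\hat g_iY_\rho\Big\|+256\lambda T\le-\frac{3\lambda P}4+\lambda B+512\lambda T.$$
Here we used $\hat g_iY_\rho=p+e_i-\hat g_i(Y_i-Y_\rho)$ and $|I|>3n/4$.

The third part is $-\frac1n\sum_{i\in I}\hat g_is_iz(u_i)$. Adding a constant to $z$ does not change it, because $\sum\hat g_is_i=0$. It vanishes if $z=0$, and two possibilities remain.

- If $z=\frac\lambda4\delta_\rho^\circ$, replace $z(u_i)$ by $\frac\lambda4\big(\|Y_i-Y_\rho\|-\|Y_\rho\|\big)$. The part is then at most $\frac\lambda{4n}\sum_{i\in I}\|\hat g_iY_i\|\le\frac\lambda4(P+B)$.
- If $z$ comes from a functional $f$, replace $z(u_i)$ by $f(Y_i)/100$. The part then equals $-\frac1{100n}\sum_{i\in I}s_if(p+e_i)$. Since $\sum s_i=0$, this is at most $B/100$.

Adding the three parts and using (b) and (13), we obtain
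$$J_t\le-\frac{\lambda P}4+\frac{G_t}{100}+O(\lambda\Gamma)+O(N/D).$$
Fix $\lambda$ so small that the two middle terms sum to at most $\Gamma/50$. Then
$$J_t-\frac\Gamma{20}\le-\frac3{100}(\lambda P+\Gamma)+O(N/D).$$
By (c), the right side is at most $-cN$ for all large $D$, where $c>0$ depends only on $\epsilon$ and $\lambda$. Taking also $c\le\epsilon^2\lambda$ covers Case 1. ∎
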